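\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{dfnt}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The part of a gradient nonlinearity determined by small null controls of a weakly degenerate parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the operator $y_t-(x^\alpha y_x)_x+F(y,y_x)$ on $(0,1)$, $0<\alpha<1$, with Dirichlet conditions, zero initial state and controls acting away from $x=0$. The function $F$ is $C^2$, vanishes at the origin and has bounded first and second derivatives. We ask which part of $F$ is determined by the null controls that are arbitrarily small in $L^\infty$. Without degeneracy, they depend only on the germ of $F$ at the origin. Here we prove that two nonlinearities have the same small null controls if and only if they agree near the origin and on an unbounded cusp $\{|p|\ge\eps,\ sp\ge0,\ |s|^\alpha|p|^{1-\alpha}\le\eps\}$. In particular, a nonlinearity $F(y_x)$ is determined on the whole line, with no analyticity assumption. The same cusp describes what is determined by the small solutions of the Stackelberg--Nash null controllability problem (with quasi-equilibria and variable targets), and by observing small states on any open set. The proof combines local controllability, backward uniqueness, inverse spectral theory and a propagation argument in the $(s,p)$ plane.
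\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 35K65; 35R30; 34A55; 91A65; 93B05.

\section{Introduction}

Fix $T>0$ and $\alpha\in(0,1)$, and put $\Omega=(0,1)$, $Q=(0,T)\times\Omega$ and $a(x)=x^\alpha$. Let $\omega,\omega_1,\omega_2,\omega_d$ be nonempty open subsets of $\Omega$, the first three being at positive distance from $0$. This paper concerns the system
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-(a(x)y_x)_x+F(y,y_x)&=&h\chi_\omega+v^1\chi_{\omega_1}+v^2\chi_{\omega_2}&\text{in }Q,\\
y(t,0)=y(t,1)&=&0&\text{on }(0,T),\\
y(0,\cdot)&=&y^0&\text{in }\Omega,
\end{array}\right.
\end{equation}
in which $h$ is the control of a leader and $v^1,v^2$ are those of two followers. All controls are bounded functions.

\begin{assumption}\label{assum}
$F\in C^2(\R^2)$, $F(0,0)=0$, and the partial derivatives $D_iF$ and $D^2_{ij}F$ are bounded by a constant $K$.
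\end{assumption}

\begin{remark}
System \eqref{eq} is the one studied by Djomegne, Kenne, Dorville and Zongo \cite{DKDZ}, with the model coefficient $x^\alpha$. We do not impose their hypothesis $(H_5)$, which, read literally, forces $F(0,\cdot)=0$.
\end{remark}

Null controllability of degenerate equations was studied in \cite{ACF}, and first order terms were treated in \cite{FT,WD,XZN}. Stackelberg--Nash exact controllability goes back to \cite{AFS}, and to \cite{AAF} in the degenerate case. Given targets $y_{i,d}$ and constants $\mu_i>0$, the followers have the costs
\begin{equation}\label{J}
J_i(h;v^1,v^2)=\frac12\int_0^T\!\!\int_{\omega_d}|y-y_{i,d}|^2\,dx\,dt+\frac{\mu_i}2\int_0^T\!\!\int_{\omega_i}|v^i|^2\,dx\,dt,\qquad i=1,2.
\end{equation}

\begin{dfnt}
The pair $(v^1,v^2)$ is a Nash quasi-equilibrium if, for $i=1,2$, the derivative of $J_i$ with respect to $v^i$ vanishes in every bounded direction. If in addition $y(T,\cdot)=0$, we say that $(y_{1,d},y_{2,d},h,v^1,v^2)$ solves the hierarchical problem for $F$. We call $h$ a null control if $y(T,\cdot)=0$ when $v^1=v^2=0$.
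\end{dfnt}

The hypotheses made on $F$ in \cite{DKDZ} are global. It is natural to ask which values of $F$ matter when the controls are small, and whether those values can be read off from the solutions of the control problem. For a uniformly parabolic equation, controls that are small in $L^\infty$ produce small values of $(y,y_x)$, so only the germ of $F$ at the origin matters. In \eqref{eq}, it is the flux $ay_x$ that is small, and $y_x$ is in general unbounded near $x=0$. Small states therefore meet large values of the gradient, though only in a thin layer that no control reaches. A change of $F$ at these values could still go unnoticed, because in one dimension a drift can be exchanged for a potential by a gauge transformation. We show that this does not happen.

The closest earlier results concern the recovery of gradient nonlinearities in uniformly parabolic equations from boundary measurements, by the linearization method of Isakov \cite{I93}. In \cite{I01}, $F(u,\nabla u)$ is recovered at the values that $(u,\nabla u)$ takes on the accessible boundary. Caro and Kian \cite{CK} recover more general terms in dimension at least two, using data of arbitrary size. Feizmohammadi, Kian and Uhlmann \cite{FKU} use small perturbations of constants. This gives Taylor coefficients in the gradient variable, and the whole function if it is analytic. Gauge obstructions are discussed in \cite{CK,KLL}. For degenerate equations, the works \cite{TV,CDY} identify coefficients depending on $x$. For Schr\"odinger equations, Killip, Murphy and Visan \cite{KMV} recover a nonlinearity from small scattering data. Those data are concentrated, and are not small in $L^\infty$.

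We know of no earlier result in which uniformly small inputs determine a non-analytic gradient nonlinearity on an unbounded set. Nor do we know of one in which the nonlinearity is identified from the set of null controls alone.

\subsection{Main results}

For $\eps>0$, define the square with two cusps
\begin{equation}\label{cusp}
\mathcal C_\eps=[-\eps,\eps]^2\cup\big\{(s,p):\ |p|\ge\eps,\ sp\ge0,\ |s|^\alpha|p|^{1-\alpha}\le\eps\big\}.
\end{equation}
It contains the whole line $\{0\}\times\R$. We write $y(t;h)$ for the state with $y^0=0$ and $v^1=v^2=0$. A tilde marks the objects attached to a second nonlinearity $\tilde F$.

\begin{theorem}\label{main}
Let $0<\alpha<1$ and $y^0=0$, and let $F,\tilde F$ satisfy Assumption \ref{assum}. The following statements, each preceded by ``there exists $\eps>0$ such that'', are equivalent.
\begin{enumerate}[(i)]
\item If $\|h\|_\infty\le\eps$ and $y(T;h)=0$, then $\tilde y(T;h)=0$.
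\item If $\|h\|_\infty\le\eps$, then $y(\cdot\,;h)=\tilde y(\cdot\,;h)$ in $(0,T)\times\omega_d$.
\item If $\|h\|_\infty\le\eps$, then $J_1(h;0,0)=\tilde J_1(h;0,0)$ for the target $y_{1,d}=0$.
\item Every solution of the hierarchical problem for $F$ whose five components are bounded by $\eps$ is also a solution for $\tilde F$.
\item $F=\tilde F$ on $\mathcal C_\eps$.
\end{enumerate}
In particular, each of them implies that $F(0,p)=\tilde F(0,p)$ for all $p\in\R$, and hence that $F=\tilde F$ if both depend on the gradient only.
\end{theorem}

The main implication is (i)$\Rightarrow$(v). It uses no measurement of the state, only the knowledge of which small controls succeed. It extends to unknown initial data.

\begin{coro}\label{cor}
Let $F,\tilde F$ satisfy Assumption \ref{assum} and let $y^0,\tilde y^0\in L^2(\Omega)$. Let $h_0$ be a bounded null control for $(F,y^0)$ whose state vanishes on $[T',T]$ for some $T'<T$. Suppose that every null control for $(F,y^0)$ in some $L^\infty$ neighbourhood of $h_0$ is a null control for $(\tilde F,\tilde y^0)$. Then $F=\tilde F$ on $\mathcal C_\eps$ for some $\eps>0$.
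\end{coro}

\begin{remark}
\begin{enumerate}[(a)]
\item The time $T$ is arbitrary, and $\omega_d$ may be disjoint from $\omega$.
\item Truncating $F(y_x)$ at any height changes the set of arbitrarily small null controls, if it changes $F$ at all. By contrast, small controls do not detect a modification of $F$ supported in $\{s\le0,\ p\ge1\}$.
\item The theorem is false for $\alpha=0$. In that case (i)--(iv) hold as soon as $F=\tilde F$ near the origin.
\end{enumerate}
\end{remark}

Section \ref{well} sets up the functional framework, and Section \ref{ctrl} proves local controllability to steady states. Starting from (i), we identify $F$ near the origin in Section \ref{near}, and the linearizations at small steady states, up to gauge, in Section \ref{steady}. In Section \ref{final} we remove the gauge and prove the main results. Section \ref{concl} concludes, and the Appendix contains the proofs of the results of Section \ref{well}.

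\section{Well-posedness and backward uniqueness}\label{well}

The derivative $y_x$ need not be square integrable, so we work in $L^r=L^r(\Omega)$. Fix
\[
r\in(1,2),\quad\theta\in(0,1)\quad\text{with}\quad\alpha r(1+\theta)<1,\qquad \tfrac12+\tfrac1{2r}<\gamma<1.
\]
Let $Au=-(au')'$ on $D(A)=\{u\in W_0^{1,1}(\Omega):au'\in W^{1,r}(\Omega)\}$. This operator is invertible. The semigroup $e^{-tA}$ is symmetric and sub-Markovian, hence analytic in $L^r$ \cite[Theorem 1.4.2]{D}. We set $X=D(A^\gamma)$ and $\F(u)=F(u,u')$. Solutions are understood in the mild sense \cite{H}.

\begin{prop}\label{wp}
\begin{enumerate}[(a)]
\item If $u\in X$, then $u,au'\in C([0,1])$, $u(0)=u(1)=0$ and
\begin{equation}\label{emb}
\|u\|_\infty+\|au'\|_\infty\le C\|u\|_X.
\end{equation}
The map $\F:X\to L^r$ is globally Lipschitz and $C^1$, and $\F'$ is globally $\theta$-H\"older continuous.
\item For $u\in X$ and $f\in L^\infty(0,T;L^r)$, the problem $y_t+Ay+\F(y)=f$, $y(0)=u$, has a unique solution $y\in C([0,T];X)$, which is a Lipschitz function of $(u,f)$. The same holds, uniformly, if $\F(y)$ is replaced by $by_x+qy$ with $b,q\in L^\infty(Q)$ bounded by $K$. For $u\in L^2(\Omega)$ there is a unique solution in $C((0,T];X)$ with $t^\gamma\|y(t)\|_X$ bounded.
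\item Let $u\in X$, let $y^k$ be the solution with source $f+k$, and let $\phi$ solve
\begin{equation}\label{lin}
\phi_t+A\phi+\F'(y)\phi=k,\qquad\phi(0)=0.
\end{equation}
Then $\sup_t\|y^k-y-\phi\|_X\le C\|k\|_{L^\infty(0,T;L^r)}^{1+\theta}$.
\end{enumerate}
\end{prop}

We need backward uniqueness only for small solutions.

\begin{prop}\label{bu}
There is $\rho_1>0$ with the following property. Let $y_1,y_2\in C([t_0,t_1];X)$ be solutions with the same source, both bounded by $\rho_1$ in $X$. If $y_1(t_1)=y_2(t_1)$, then $y_1=y_2$. Likewise, a solution $\phi\in C([t_0,t_1];X)$ of $\phi_t+A\phi+\F'(y_1)\phi=0$ with $\phi(t_1)=0$ is zero.
\end{prop}

\section{Local controllability to steady states}\label{ctrl}

Statement (i) is inherited by smaller control regions. Until the end of Subsection \ref{propag}, we may therefore assume that $\omega$ is an interval with $\overline\omega\subset\Omega$. We fix $\zeta\in C^\infty([0,1])$ with $\zeta(0)=1$, $\zeta(1)=0$ and $\operatorname{supp}\zeta'\subset\omega$.

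\subsection{The linear equation}

Let $b,q$ be real functions of $x$ bounded by $K$, and put
\[
Bu=-(au')'+bu'+qu=-E^{-1}(aEu')'+qu,\qquad E(x)=\exp\int_x^1\frac ba .
\]
In this subsection, constants do not depend on $b,q$. Since $1/a\in L^1$, we have $C^{-1}\le E\le C$. With Dirichlet conditions, $B$ is a regular self-adjoint Sturm--Liouville operator in $L^2(E\,dx)$.

Let $\varphi(x,\lambda)$ and $\psi(x,\lambda)$ solve $Bu=\lambda u$ with
\[
\varphi(0)=0,\quad(a\varphi')(0)=1,\qquad\psi(1)=0,\quad\psi'(1)=-1.
\]
The eigenvalues are the zeros, all simple, of $\Delta(\lambda)=\varphi(1,\lambda)=aE(\varphi'\psi-\varphi\psi')$. The kernel of $(B-\lambda)^{-1}$ is
\begin{equation}\label{green}
\mathcal G(x,x';\lambda)=E(x')\,\varphi(\min(x,x'),\lambda)\,\psi(\max(x,x'),\lambda)/\Delta(\lambda).
\end{equation}
A direct computation shows that $Bu=\lambda u$ is equivalent to
\begin{equation}\label{gauge}
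-\big(a(E^{1/2}u)'\big)'+V E^{1/2}u=\lambda E^{1/2}u,\qquad V=q+\frac{b^2}{4a}-\frac{b'}2,
\end{equation}
when $b\in C^1((0,1])$.

Let $\sigma(x)=\int_0^x1/a$, so that $dx\le d\sigma$. Let $\mathcal Kg$ be the solution of $Bu=-g$ with $u(0)=(au')(0)=0$. Gronwall's lemma for the pair $(u,au')$ gives
\[
|\mathcal Kg(x)|\le C\int_0^x(\sigma(x)-\sigma(x'))|g(x')|\,d\sigma(x'),\qquad|a(\mathcal Kg)'(x)|\le C\sup_{[0,x]}|g|.
\]
Hence $|\mathcal K^jg(x)|\le(C\sigma(x))^{2j}\|g\|_\infty/(2j)!$. With $\varphi_j=\mathcal K^j\varphi(\cdot,0)$, we obtain $\varphi=\sum_j(-\lambda)^j\varphi_j$ and
\begin{equation}\label{growth}
\|\varphi_j\|_\infty+\|a\varphi_j'\|_\infty\le\frac{C^{j+1}}{(2j)!},\qquad(|\varphi|+|a\varphi'|)(x,\lambda)\le C(1+|\lambda|)e^{C\sigma(x)|\lambda|^{1/2}}.
\end{equation}
Starting from $x=1$, we get in the same way $\psi=\sum_j(-\lambda)^j\psi_j$, where the $\psi_j$ obey the first bound in \eqref{growth}. If $g$ is of Gevrey class $3/2$, the series $\sum_jg^{(j)}(t)\varphi_j(x)$ and $\sum_jg^{(j)}(t)\psi_j(x)$ converge and solve $u_t+Bu=0$. The next proof follows the flatness method of \cite{MRR}.

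\begin{lemma}\label{linctrl}
For $0<\tau\le1$ there is a linear map $u\mapsto k$ from $X$ to $L^\infty((0,\tau)\times\omega)$, of norm at most $e^{C/\tau^2}$, such that the solution of $z_t+Bz=k\chi_\omega$, $z(0)=u$, vanishes at time $\tau$.
\end{lemma}

\begin{proof}
The operator $B-A$ is bounded from $X$ to $L^r$, so $B$ is sectorial, uniformly in $b,q$. The free solution $w=e^{-tB}u$ thus satisfies $\|\partial_t^jw\|_X\le C^{j+1}j!\,t^{-j-1}\|u\|_X$ for $0<t\le1$. Put $g_-(t)=(aw_x)(t,0)$ and $g_+(t)=-w_x(t,1)$. Iterating the identity $w=g_-\varphi_0+\mathcal Kw_t$ gives $w=\sum g_-^{(j)}\varphi_j$. Similarly, $w=\sum g_+^{(j)}\psi_j$.

Take $\vartheta$ of Gevrey class $3/2$, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Define
\[
w^-=\sum_j\partial_t^j\big(\vartheta(t/\tau)g_-\big)\varphi_j,\qquad w^+=\sum_j\partial_t^j\big(\vartheta(t/\tau)g_+\big)\psi_j,\qquad z=\zeta w^-+(1-\zeta)w^+.
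\]
Then $z=w$ for $t\le\tau/3$ and $z=0$ for $t\ge2\tau/3$. The control $k=z_t+Bz=[B,\zeta](w^--w^+)$ is supported in $[\tau/3,2\tau/3]\times\omega$, and
\[
\|k\|_\infty\le\sum_j(C/\tau)^{j+1}\frac{(j!)^{3/2}}{(2j)!}\|u\|_X\le e^{C/\tau^2}\|u\|_X.\qedhere
\]
\end{proof}

\subsection{The semilinear equation}

A steady state is a pair $(\bar y,\bar h)\in D(A)\times L^\infty(\omega)$ with $A\bar y+\F(\bar y)=\bar h\chi_\omega$.

\begin{prop}\label{loc}
Let $0<\tau\le1$. There are $\rho_0,C>0$ such that, for every steady state, there is a $C$-Lipschitz map
\[
\U_{\bar y}:\{u:\|u-\bar y\|_X\le\rho_0\}\to L^\infty((0,\tau)\times\omega),\qquad\U_{\bar y}(\bar y)=0,
\]
for which the control $\bar h+\U_{\bar y}(u)$ steers $u$ to $\bar y$ in time $\tau$.
\end{prop}

\begin{proof}
We use a time iteration of the kind found in \cite{LTT}. Let $\beta=1+\theta/2$, and split $(0,\tau)$ into consecutive intervals of lengths proportional to $\beta^{-j/2}$, $j\ge0$. With $B=A+\F'(\bar y)$ and the control $\bar h+k$, the deviation $z=y-\bar y$ solves $z_t+Bz=k\chi_\omega-N(z)$. Here $N(0)=0$ and
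\[
\|N(z)-N(z^*)\|_{L^r}\le C(\|z\|_X+\|z^*\|_X)^\theta\|z-z^*\|_X.
\]
On the $j$th interval, let $k$ be the control given by Lemma \ref{linctrl} for the deviation $z_j$ at the start of that interval. Only $N$ then contributes to $z_{j+1}$. By Proposition \ref{wp}(b), two such sequences satisfy
\[
\|z_{j+1}-z^*_{j+1}\|_X\le e^{C_\tau\beta^j}(\|z_j\|_X+\|z_j^*\|_X)^\theta\|z_j-z_j^*\|_X,
\]
and their controls differ on that interval by at most $e^{C_\tau\beta^j}\|z_j-z_j^*\|_X$.

Take $D=2C_\tau/\theta$ and $\rho_0=e^{-D}/2$. Induction, first with $z^*=0$, gives
\[
\|z_j\|_X\le\tfrac12e^{-D\beta^j},\qquad\|z_j-z_j^*\|_X\le e^{D-D\beta^j}\|z_0-z_0^*\|_X.
\]
So the concatenated control is bounded and Lipschitz in $z_0$, and $z(\tau)=\lim z_j=0$.
\end{proof}

\section{Identification near the origin}\label{near}

We assume (i) until the end of Subsection \ref{propag}. By delaying the controls, we see that (i) holds for every horizon shorter than $T$. Fix $\tau=\min(1,T/4)$. Given $h$ and a bounded $k$ supported in $\omega$, we denote by $\phi$ and $\tilde\phi$ the linearized states \eqref{lin} along $y(\cdot\,;h)$ and $\tilde y(\cdot\,;h)$.

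\begin{lemma}\label{transfer}
There is $\eps_1>0$ such that the following hold for all controls $h,h^*$ bounded by $\eps_1$ and all $t_1,t_2\in[0,3\tau]$.
\begin{enumerate}[(a)]
\item If $y(t_1;h)=y(t_2;h^*)$, then $\tilde y(t_1;h)=\tilde y(t_2;h^*)$.
\item For every $k$, if $\phi(t_1)=0$, then $\tilde\phi(t_1)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eps_1$ small, all controls and states below are small enough for (i) and for Propositions \ref{bu} and \ref{loc}.

(a) Let $u$ be the common state. Continue $h$ after $t_1$, and $h^*$ after $t_2$, by $\U_0(u)$. Both controls bring the $F$-state to zero, hence also the $\tilde F$-state. Thus one control steers both $\tilde y(t_1;h)$ and $\tilde y(t_2;h^*)$ to zero. These states are equal by Proposition \ref{bu}.

(b) We have $u_s:=y(t_1;h+sk)=u_0+o(s)$ in $X$. Continue $h+sk$ after $t_1$ by $\U_0(u_s)=\U_0(u_0)+o(s)$. By (i), the $\tilde F$-state vanishes at time $t_1+\tau$ for all small $s$. By Proposition \ref{wp}(b),(c), its derivative at $s=0$ equals $\tilde\phi$ on $[0,t_1]$ and solves the homogeneous linearized equation on $[t_1,t_1+\tau]$. This derivative vanishes at $t_1+\tau$, hence at $t_1$ by Proposition \ref{bu}.
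\end{proof}

We write $Y=(y,y_x)$ and $\tilde Y=(\tilde y,\tilde y_x)$.

\begin{lemma}\label{coef}
If $\|h\|_\infty\le\eps_1$, then $DF(Y)=D\tilde F(\tilde Y)$ in $[0,3\tau]\times\omega$.
\end{lemma}

\begin{proof}
Take $t_0\in[0,3\tau)$, $w\in C_c^\infty(\omega)$, and $\vartheta\in C_c^\infty(0,1)$ with integral $1$. For small $s>0$, the function $\phi=\vartheta((t-t_0)/s)\,w$ solves \eqref{lin} for a bounded $k$ supported in $\omega$. The difference $e=\tilde\phi-\phi$ vanishes at $t_0$, and also at $t_0+s$ by Lemma \ref{transfer}(b). It solves
\[
e_t+Ae+\tilde\F'(\tilde y)e=\vartheta((t-t_0)/s)\,g(t),\qquad g=\big(\F'(y)-\tilde\F'(\tilde y)\big)w\in C([0,3\tau];L^r).
\]
Duhamel's formula gives first $\|e\|_X\le Cs^{1-\gamma}$ on $[t_0,t_0+s]$, and then
\[
0=e(t_0+s)=s\,g(t_0)+o(s)\quad\text{in }L^r.
\]
So $g(t_0)=0$. Since $w$ and $w'$ can be prescribed freely at any point of $\omega$, the lemma follows.
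\end{proof}

\begin{prop}\label{germ}
There is $\rho>0$ such that $F=\tilde F$ on $[-\rho,\rho]^2$. Moreover, if $\omega'\Subset\omega$ is an interval, then either $F$ is linear near the origin, or $y=\tilde y$ in $[0,2\tau]\times\omega'$ for all sufficiently small $h$.
\end{prop}

\begin{proof}
\textbf{Step 1.} Let $\|h\|_\infty\le\eps_1/2$. Let $\phi$ be smooth, compactly supported in $\omega$ in the variable $x$, zero at $t=0$, and small in $C^2$. For $s\in[0,1]$, the function $y+s\phi$ is the $F$-state of the control
\[
h_s=h+s(\phi_t+A\phi)+\F(y+s\phi)-\F(y),\qquad\|h_s\|_\infty\le\eps_1.
\]
Let $\tilde y_s$ be its $\tilde F$-state. Lemma \ref{coef} gives $\partial_sh_s=\phi_t+A\phi+\tilde\F'(\tilde y_s)\phi$. Hence $\partial_s\tilde y_s=\phi$, and $\tilde y_1=\tilde y+\phi$. Applying Lemma \ref{coef} to $h_1$, we find $\rho'>0$, independent of $h$, such that
\begin{equation}\label{shift}
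DF(Y+\xi)=D\tilde F(\tilde Y+\xi)\qquad\text{for all }\xi\in\R^2,\ |\xi|\le\rho',
\end{equation}
in $[\tau,3\tau]\times\omega'$. Delaying $h$ by $\tau$ gives \eqref{shift} in $[0,2\tau]\times\omega'$ as well. The case $h=0$ proves the first assertion.

\textbf{Step 2.} Call $Z\in\R^2$ a period if $DF(\xi+Z)=DF(\xi)$ for $|\xi|\le\rho'/2$. For small $h$, Step 1 shows that the values of $\tilde Y-Y$ on $[0,2\tau]\times\omega'$ are small periods. Let $\mathcal N$ be the space of vectors $e$ such that $D^2F(\cdot)e=0$ near the origin.

We claim that all sufficiently small periods lie in $\mathcal N$. Otherwise there are periods $n_j+e_j\to0$ with $n_j\in\mathcal N$ and $0\ne e_j\perp\mathcal N$. Near the origin, $DF$ is invariant under small translations in $\mathcal N$. So $DF(\cdot+e_j)=DF$ in a fixed neighbourhood of the origin. Dividing the difference by $|e_j|$ and extracting a subsequence, we obtain a unit vector in $\mathcal N\cap\mathcal N^\perp$, which is absurd.

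If $\mathcal N=\R^2$, then $F$ is linear near the origin. Otherwise $\mathcal N$ lies in a line. Then, on $[0,2\tau]\times\omega'$, the function $z=\tilde y-y$ satisfies either $z=0$ or $z_x=c_1z$ for a constant $c_1$. In the latter case $z=g(t)e^{c_1x}$. Since $F=\tilde F$ at the values involved, $|z_t-(az_x)_x|\le K(|z|+|z_x|)$. Hence $|g'|\le C|g|$, and $g(0)=0$ gives $z=0$.
\end{proof}

\section{Linearization at small steady states}\label{steady}

\subsection{An inverse spectral result}

The next proof combines the half-inverse argument of Hochstadt and Lieberman \cite{HL} with Bennewitz's proof of the Borg--Marchenko theorem \cite{B}.

\begin{lemma}\label{spec}
There is $\delta_0\in(0,\inf\omega)$, depending only on $\alpha$, $K$ and $\omega$, with the following property. Let $0<\delta\le\delta_0$. Let $B,\tilde B$ have coefficients in $C^1((0,1])$ that are bounded by $K$ and agree on $[\delta,1]$. Suppose that every $k\in L^\infty((0,\tau)\times\omega)$ which steers $0$ to $0$ for $\partial_t+B$ does so for $\partial_t+\tilde B$. Then:
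\begin{enumerate}[(a)]
\item $e^{-tB}f=e^{-t\tilde B}f$ on $[\delta,1]$ for all $t>0$ and all $f\in L^r$ supported in $[\delta,1]$;
\item $V=\tilde V$ on $(0,1]$, where $V$ is defined in \eqref{gauge}.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[\delta,1]$ we have $E=\tilde E$ and $\psi=\tilde\psi$.

\textbf{Step 1.} Let $\lambda$ be an eigenvalue of $\tilde B$. Take a nonzero $g\ge0$ of Gevrey class $3/2$ with compact support in $(0,\tau)$, and put $u=\sum g^{(j)}\varphi_j$. The control $k=[B,\zeta]u$ produces the state $\zeta u$. It therefore steers $0$ to $0$ for $B$, and so for $\tilde B$. Testing the equation for $\tilde B$ with $e^{\lambda t}\tilde E\tilde\varphi(\cdot,\lambda)$, and integrating by parts in $t$ in the series, we get
\[
0=\int_0^\tau\!\!\int_\omega e^{\lambda t}k\,\tilde\varphi E\,dx\,dt=\Big(\int_0^\tau e^{\lambda t}g\,dt\Big)\int_\omega\big((B-\lambda)(\zeta\varphi)\big)\tilde\varphi E\,dx.
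\]
By Green's formula, the Wronskian of $\varphi$ and $\tilde\varphi$ vanishes at $\inf\omega$, hence on $[\delta,1]$. Thus the entire function
\[
W(\lambda)=a(\varphi'\tilde\varphi-\varphi\tilde\varphi')(\delta,\lambda)
\]
vanishes at every eigenvalue $\tilde\lambda_n$ of $\tilde B$.

\textbf{Step 2.} The min-max principle gives $-K\le\tilde\lambda_n\le Cn^2$. So $W$ has at least $c\sqrt R$ zeros in $|\lambda|\le R$ for large $R$, with $c=c(\alpha,K)>0$. If $W\not\equiv0$, then \eqref{growth} and Jensen's formula bound this number by $C\sigma(\delta)\sqrt R+O(\log R)$. Hence $W\equiv0$ if $\delta_0$ is small.

The vectors $(\varphi,a\varphi')(\delta,\lambda)$ and $(\tilde\varphi,a\tilde\varphi')(\delta,\lambda)$ never vanish and are proportional. Their ratio is an entire function of order at most $1/2$ without zeros, so it is constant. After multiplying $\tilde\varphi$ by a constant, we have $\tilde\varphi=\varphi$ on $[\delta,1]$ and $\tilde\Delta=\Delta$. The kernels \eqref{green} then agree on $[\delta,1]^2$, which proves (a).

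\textbf{Step 3.} Fix $x\in(0,1)$ and consider, at this point,
\[
H(\lambda)=\frac{\varphi\tilde\psi-\tilde\varphi\psi}{\Delta}=\frac{\varphi\psi}\Delta\,\frac{\tilde\psi}\psi-\frac{\tilde\varphi\tilde\psi}\Delta\,\frac\psi{\tilde\psi}.
\]
At a zero of $\Delta$ we have $\varphi=c_n\psi$ and $\tilde\varphi=c_n\tilde\psi$. The constant is the same, because the functions agree on $[\delta,1]$. So $H$ is entire, of order at most $1/2$.

Let $\lambda\to\pm i\infty$. If $e_n$ are the normalized eigenfunctions of $B$, then $\sum e_n(x)^2/(1+|\lambda_n|)<\infty$ by Mercer's theorem. Hence $\varphi\psi/\Delta=\sum e_n(x)^2/(\lambda_n-\lambda)\to0$, and the same holds for $\tilde B$. On $[x,1]$, the function $a$ is smooth and positive and $V,\tilde V$ are bounded. The classical Liouville--Green asymptotics for \eqref{gauge} therefore give $\tilde E^{1/2}\tilde\psi/(E^{1/2}\psi)\to1$. So $H\to0$ along the imaginary axis, and $H\equiv0$ by the Phragm\'en--Lindel\"of and Liouville theorems.

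For nonreal $\lambda$, we thus have $\varphi/\psi=\tilde\varphi/\tilde\psi$ on $(0,1)$. Since $(\varphi/\psi)'=\Delta/(aE\psi^2)$, it follows that $E^{1/2}\psi=\tilde E^{1/2}\tilde\psi$. Now \eqref{gauge} gives (b).
\end{proof}

\subsection{Comparison of the steady states}

For $c\in\R$, let $u_c$ solve
\begin{equation}\label{uc}
(au_c')'=F(u_c,u_c')\ \text{ in }\Omega,\qquad u_c(0)=0,\quad(au_c')(0)=c.
\end{equation}
This is a first order system for $(u_c,au_c')$ with the integrable Lipschitz constant $C/a$. Its solution exists on $[0,1]$ and is Lipschitz and $C^1$ in $c$. Both $u_c/c$ and $\partial_cu_c$ solve linear equations of the form $Bu=0$ with Cauchy data $(0,1)$. We can therefore fix $\delta\in(0,\delta_0]$ such that, for all $c>0$,
\begin{equation}\label{geom}
\frac c2\le au_c'\le2c,\qquad\partial_cu_c'>0,\qquad\partial_cu_c>0,\qquad u_c''<0\qquad\text{on }(0,\delta].
\end{equation}
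For the last inequality, note that $u_c\le u_c'$ near $0$, so that $au_c''\le(2K-\alpha x^{\alpha-1})u_c'$.

Put $y_c=\zeta u_c$ and $h_c=Ay_c+\F(y_c)$. The function $h_c$ is continuous and supported in $\omega$. The steady state $(y_c,h_c)$ is Lipschitz in $c$ with values in $X\times L^\infty(\omega)$, and it vanishes for $c=0$.

\begin{prop}\label{ss}
For small $|c|$, there is a steady state $(\tilde y_c,h_c)$ for $\tilde F$ such that $\tilde y_c=y_c$ on $[\delta,1]$ and
\begin{equation}\label{VV}
q+\frac{b^2}{4a}-\frac{b'}2=\tilde q+\frac{\tilde b^2}{4a}-\frac{\tilde b'}2\qquad\text{on }(0,1],
\end{equation}
where $(q,b)=DF(y_c,y_c')$ and $(\tilde q,\tilde b)=D\tilde F(\tilde y_c,\tilde y_c')$.
\end{prop}

\begin{proof}
\textbf{Step 1.} Apply the control $h_c+\U_{y_c}(0)$ on $(0,\tau)$ and $h_c$ on $(\tau,3\tau)$. It has size $O(|c|)$, and its $F$-state equals $y_c$ on $[\tau,3\tau]$. By Lemma \ref{transfer}(a), its $\tilde F$-state is also constant on $[\tau,3\tau]$. We call this steady state $\tilde y_c$. Then $\|\tilde y_c\|_X\le C|c|$. Both $y_c$ and $\tilde y_c$ belong to $C^2((0,1])$, so the four coefficients belong to $C^1((0,1])$.

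\textbf{Step 2.} For small $|c|$ we have $(q,b)=(\tilde q,\tilde b)$ on $[\delta,1]$. This is clear if $F$ is linear near the origin. Otherwise, Proposition \ref{germ} shows that $y_c$ and $\tilde y_c$ agree on $\omega'$ and solve the same ordinary differential equation on $[\delta,1]$, so they agree on $[\delta,1]$. Lemma \ref{transfer}(b), with $k$ supported in the time interval $(\tau,2\tau)$, gives the remaining hypothesis of Lemma \ref{spec}. This proves \eqref{VV}.

\textbf{Step 3.} We show that $\tilde y_c=y_c$ on $[\delta,1]$ in both cases. For $c^*$ near $c$, keep the control of Step 1 on $(0,\tau)$. On $(\tau,2\tau)$, use
\[
h_{c^*}+\U_{y_{c^*}}(y_c)=h_c+k,\qquad\|k\|_\infty\le C|c^*-c|.
\]
At time $2\tau$, the $F$-state is $y_{c^*}$, and the $\tilde F$-state is $\tilde y_{c^*}$ by Lemma \ref{transfer}(a). By Lemma \ref{spec}(a), the two linearized responses to $k$ agree on $[\delta,1]$. Proposition \ref{wp}(c) then gives
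\[
(\tilde y_{c^*}-y_{c^*})-(\tilde y_c-y_c)=O(|c^*-c|^{1+\theta})\qquad\text{on }[\delta,1].
\]
So the restriction of $\tilde y_c-y_c$ to $[\delta,1]$ does not depend on $c$. It is zero for $c=0$.
\end{proof}

\section{Identification on the cusp}\label{final}

\subsection{Propagation in the $(s,p)$ plane}\label{propag}

For each $c$, identity \eqref{VV} is a single relation between two coefficients. We now use the fact that $q$ and $b$ are the partial derivatives of one function, which does not depend on $c$ or $x$.

\begin{prop}\label{iv}
Statement (i) implies statement (v).
\end{prop}

\begin{proof}
Let $G=\tilde F-F$, which vanishes on $[-\rho,\rho]^2$. We treat the cusp $p>0$. The other follows on replacing $F$ by $-F(-s,-p)$, and likewise for $\tilde F$.

\textbf{Step 1.} Choose $c_0>0$ such that Proposition \ref{ss} holds for $|c|\le c_0$ and $2c_0\max(\delta^{-\alpha},\sigma(\delta))<\rho$. Let $0<c\le c_0$ and $p\ge\rho$. By \eqref{geom}, there is a unique $x(c,p)\in(0,\delta)$ at which $u_c'=p$. The function $S(c,p)=u_c(x(c,p))$ is less than $\rho$, tends to $0$ with $c$, and satisfies
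\[
\partial_pS=\frac{u_c'}{u_c''}<0,\qquad\partial_cS=\partial_cu_c-\frac{u_c'\,\partial_cu_c'}{u_c''}>0.
\]
Fix $s_0\in(0,S(c_0,\rho))$ and set
\[
\mathcal T=\{(s,p):p\ge\rho,\ s_0\le s\le S(c_0,p)\},\qquad M(p)=\max\{|G(s,p')|:(s,p')\in\mathcal T,\ p'\le p\}.
\]
Each point of $\mathcal T$ lies on a curve $s=S(c,p)$ with $c\le c_0$. When $p$ decreases to $\rho$, either along this curve or with $s$ fixed, the point stays in $\mathcal T$. On $\mathcal T$ we have $s_0\le2c_0\sigma(x(c,p))$. So $x(c,p)$ is bounded away from zero and $\mathcal T$ is compact. The constants below may depend on $s_0$, but not on the point of $\mathcal T$.

\textbf{Step 2.} We claim that
\begin{equation}\label{key}
|D_2G(s,p)|\le C\,M(p)\qquad\text{for }(s,p)\in\mathcal T.
\end{equation}
Write $s=S(c,p)$, $x_1=x(c,p)$, $x_2=x(c,\rho)$, $u=u_c$ and $M=M(p)$. On $(0,\delta]$ we have $y_c=u$ and $h_c=0$. On $[x_2,\delta]$, the point $(u,u')$ lies in $[0,\rho]^2$, where $F=\tilde F$. Since $\tilde y_c$ and $u$ have the same Cauchy data at $\delta$, they agree on $[x_2,\delta]$.

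On $[x_1,x_2]$, the function $g=G(u,u')$ satisfies $|g|\le M$. Subtracting the two differential equations and using Gronwall's lemma, we get $|\tilde y_c-u|+|\tilde y_c'-u'|\le CM$ there. Therefore
\[
\beta:=\tilde b-b=D_2G(u,u')+O(M),\qquad\tilde q-q=D_1G(u,u')+O(M).
\]
Identity \eqref{VV} and the chain rule now give
\begin{align*}
\beta'&=2(\tilde q-q)+\frac{b+\tilde b}{2a}\beta=2D_1G(u,u')+O(M+|\beta|),\\
g'&=u'D_1G(u,u')+u''D_2G(u,u')=u'D_1G(u,u')+O(M+|\beta|).
\end{align*}
Since $u'\ge\rho$, we can eliminate $D_1G$:
\[
\big(\beta-2g/u'\big)'=O(M+|\beta|)\qquad\text{on }[x_1,x_2].
\]
Both $\beta$ and $g$ vanish at $x_2$. Gronwall's lemma gives $|\beta(x_1)|\le CM$, which proves \eqref{key}.

\textbf{Step 3.} We integrate \eqref{key} in $p$, starting from $G(s,\rho)=0$. This gives $M(p)\le C\int_\rho^pM$, so $M=0$. As $s_0$ is arbitrary, $G=0$ on $\{p\ge\rho,\ 0\le s\le S(c_0,p)\}$. Finally, with $x=x(c_0,p)$, the bounds \eqref{geom} give
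\[
S(c_0,p)^\alpha p^{1-\alpha}\ge\Big(\frac{c_0}2x^{1-\alpha}\Big)^\alpha\Big(\frac{c_0}2x^{-\alpha}\Big)^{1-\alpha}=\frac{c_0}2.
\]
So $G=0$ on $\mathcal C_\eps\cap\{p\ge0\}$ for $\eps=\min(\rho,c_0/2)$.
\end{proof}

\subsection{The range of small states}

\begin{prop}\label{range}
Let $\eps>0$ and $d\in(0,1)$. There is $\eta>0$ such that, if $\|f\|_\infty\le\eta$ and $f=0$ for $x<d$, then the solution with source $f$ and $y^0=0$ satisfies $(y,y_x)\in\mathcal C_\eps$ in $Q$.
\end{prop}

\begin{proof}
Put $w=ay_x$. Proposition \ref{wp} gives $|w|\le C\eta$. Hence $|y|\le C\eta x^{1-\alpha}$ and $|y|^\alpha|y_x|^{1-\alpha}\le C\eta$. It remains to show that $yy_x\ge0$ wherever $|y_x|\ge\eps$.

We first bound $y_t$ near $x=0$. Extend $y$ and $f$ by zero to $t<0$. The interior estimates for uniformly parabolic equations \cite[Chapter IV]{LSU} bound $y_t$ by $C\eta$ in $L^2((-1,T)\times(d/4,7d/8))$. For small $s>0$, the quotient $z=(y(t)-y(t-s))/s$ solves a linear equation whose lower order coefficients are bounded by $K$ and whose source vanishes for $x<d$. The same interior estimates give $|z|+|z_x|\le C\eta$ for $d/2\le x\le3d/4$. Multiply $z$ by a cut-off function equal to $1$ on $[0,d/2]$ and to $0$ on $[3d/4,1]$. The product solves the linear equation with a source of size $O(\eta)$. Proposition \ref{wp}(b) bounds it by $C\eta$, uniformly in $s$. So $|y_t|\le C\eta$ for $x<d/2$, and consequently
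\[
|w_x|\le C\eta+K|w|/a\qquad\text{for }x<d/2.
\]

Suppose that $|y_x(t,x)|\ge\eps$. Then $\eps x^\alpha\le|w(t,x)|\le C\eta$, so $x$ is small when $\eta$ is. For $x'<x$ and small $\eta$, Gronwall's lemma gives
\[
|w(t,x')-w(t,x)|\le C\big(\eta x+x^{1-\alpha}|w(t,x)|\big)\le Cx^{1-\alpha}(1+\eta/\eps)|w(t,x)|\le\tfrac12|w(t,x)|.
\]
Thus $y_x(t,\cdot)$ has constant sign on $(0,x]$, and $y(t,x)$ has that sign too.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (v). By Proposition \ref{range} and uniqueness, $y=\tilde y$ in $Q$ whenever $h,v^1,v^2$ are small in $L^\infty$. In particular, $J_i=\tilde J_i$ in an $L^\infty$ neighbourhood of zero. This gives (i)--(iv).

Proposition \ref{iv} gives (i)$\Rightarrow$(v) for every horizon, and (ii)$\Rightarrow$(iii) is immediate.

Assume (iv), and let $h$ be a small null control for $F$. Take both targets equal to the restriction of $y(\cdot\,;h)$ to $\omega_d$. They are small, and both costs vanish at $(v^1,v^2)=(0,0)$. So $(y_{1,d},y_{2,d},h,0,0)$ solves the hierarchical problem for $F$, hence for $\tilde F$. Thus $\tilde y(T;h)=0$, which is (i).

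Assume (iii). Let $h$ be small, with $y(T/2;h)=0$ and $h=0$ for $t>T/2$. Let $h^*$ be $h$ delayed by $T/2$. Then $J_1(h;0,0)=J_1(h^*;0,0)$, and therefore
\[
0=\tilde J_1(h;0,0)-\tilde J_1(h^*;0,0)=\frac12\int_{T/2}^T\int_{\omega_d}|\tilde y(t;h)|^2\,dx\,dt.
\]
In $(T/2,T)\times\Omega$ we have $|\tilde y_t-(a\tilde y_x)_x|\le K(|\tilde y|+|\tilde y_x|)$, and the operator is locally uniformly parabolic. By the unique continuation theorem of \cite{SS}, a solution of this inequality that vanishes in $(T/2,T)\times\omega_d$ vanishes in $(T/2,T)\times\Omega$. So $\tilde y(T/2;h)=0$. This is (i) for the horizon $T/2$, and (v) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The control $h_0$ vanishes on $(T',T)$. Its $\tilde F$-state is zero at time $T$, so it is bounded by $\rho_1$ in $X$ on some interval $[T'',T]$ with $T'<T''<T$. By Proposition \ref{bu}, it vanishes there. Both systems are thus at rest at time $T''$. Modifying $h_0$ only after $T''$, we obtain (i) for the horizon $T-T''$, and Proposition \ref{iv} applies.
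\end{proof}

\section{Conclusion}\label{concl}

For $a(x)=x^\alpha$ with $0<\alpha<1$, and under Assumption \ref{assum}, the uniformly small null controls of \eqref{eq} from rest determine $F$ on some set $\mathcal C_\eps$ and carry no further information. Three questions are left open. The first is the extension to the general weakly degenerate coefficients of \cite{DKDZ}. The second is a stability estimate. The third is whether the leader's controls alone determine $F$ when the targets are fixed and the followers' response is not observed; statement (iv) lets the targets vary and includes that response in the data.

\section{Appendix}

\subsection{Proof of Proposition \ref{wp}}

Let $u\in D(A)$ be real and let $0<l\le1$. By the mean value theorem, every subinterval of length $l$ contains a point where $|u'|\le Cl^{-1-1/r}\|u\|_{L^r}$. Hence
\[
\|au'\|_\infty\le C\big(l^{-1-1/r}\|u\|_{L^r}+l^{1-1/r}\|Au\|_{L^r}\big).
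\]
Taking $l=\min(1,\sqrt t)$ gives $\|a(e^{-tA}f)'\|_\infty\le Ct^{-1/2-1/(2r)}e^{-ct}\|f\|_{L^r}$. The formula $A^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty t^{\gamma-1}e^{-tA}dt$ then yields the assertions on $X$. Those on $\F$ follow from \eqref{emb}, because $DF$ is bounded and $\theta$-H\"older continuous and $a^{-1-\theta}\in L^r$. This proves (a).

We have $\|e^{-tA}f\|_X\le Ct^{-\gamma}\|f\|_{L^r}$ with $\gamma<1$. So, for large $D$, the Duhamel map is a contraction in the norm $\sup_te^{-Dt}\|y\|_X$. For data in $L^2$, the same is true in the norm $\sup_tt^\gamma e^{-Dt}\|y\|_X$. This proves (b).

Finally, $y^k-y-\phi$ solves the linearized equation with a source bounded in $L^r$ by $C\|y^k-y\|_X^{1+\theta}$. So (b) implies (c). \qed

\subsection{Proof of Proposition \ref{bu}}

We use resolvent bounds on a sequence of lines, as Agmon and Nirenberg do \cite{AN}. We combine them with an $L^\infty_xL^2_t$ norm of the kind familiar from local smoothing estimates.

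Let $(q_0,b_0)=DF(0,0)$ and $B=A+b_0\partial_x$. Let $z$ be $e^{q_0t}(y_1-y_2)$ or $e^{q_0t}\phi$. Then $z(t_1)=0$ and, by \eqref{emb},
\begin{equation}\label{ineq}
z_t+Bz=f,\qquad|f|\le C\rho_1^\theta\,a^{-1-\theta}(|z|+|az_x|).
\end{equation}

\textbf{Step 1.} We estimate the solutions of $Bu=\kappa^2u$ for $\re\kappa>0$ and $|\kappa|$ large. Put
\[
\xi=\ell(x)=\int_0^xa^{-1/2},\qquad L=\ell(1),\qquad\nu=\frac{1-\alpha}{2-\alpha},\qquad\varsigma=\frac12-\nu\in\Big(0,\frac12\Big).
\]
Then $a^{1/4}$ is a constant multiple of $\xi^\varsigma$. By \eqref{gauge}, the function $v=a^{1/4}E^{1/2}u$ solves
\begin{equation}\label{bessel}
-v_{\xi\xi}+\Big(\frac{\nu^2-1/4}{\xi^2}+P(\xi)\Big)v=\kappa^2v,\qquad P=\frac{b_0^2}{4a}=O(\xi^{-4\varsigma}).
\end{equation}
Define $m_\kappa(x)=(|\kappa|^{-1}+\ell(x))^\varsigma$ and $N_u=|au'|/m_\kappa+|\kappa|m_\kappa|u|$. We claim that
\begin{equation}\label{N}
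N_u(x)\le Ce^{|\im\kappa|\,|\ell(x)-\ell(x')|}N_u(x')\qquad\text{for }x,x'\in[0,1].
\end{equation}
On $\{\xi\le1/|\kappa|\}$, the weight $m_\kappa$ is comparable to $|\kappa|^{-\varsigma}$. There the first order system for $(|\kappa|^{\varsigma}au',|\kappa|^{1-\varsigma}u)$ has the coefficients $b_0/a$, $O(|\kappa|^{1-2\varsigma})/a$ and $O(|\kappa|^{1+2\varsigma})$. Their integrals in $x$ are bounded, since $\sigma(x)$ and $x$ are constant multiples of $\xi^{1-2\varsigma}$ and $\xi^{1+2\varsigma}$. On $\{\xi\ge1/|\kappa|\}$, the quantity $N_u$ is comparable to $|v_\xi|+|\kappa||v|$, and the potential in \eqref{bessel} has $L^1$ norm $O(|\kappa|)$. Variation of constants and Gronwall's lemma in the two regions give \eqref{N}.

\textbf{Step 2.} We bound the resolvent kernel. Since $\xi P\in L^1(0,L)$, it follows from \cite[Lemma 2.2]{KST} and the asymptotics of $J_\nu$ that the solution of \eqref{bessel} with $v\sim\xi^{\nu+1/2}$ at $0$ satisfies
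\[
v(L)=c_\nu\kappa^{-\nu-1/2}\Big(\cos\big(\kappa L-\tfrac{\nu\pi}2-\tfrac\pi4\big)+o\big(e^{L|\im\kappa|}\big)\Big),\qquad c_\nu\ne0,
\]
as $|\kappa|\to\infty$. Up to a constant factor, $v(L)=\Delta(\kappa^2)$.

Define $\kappa_n$ by $\kappa_nL=n\pi+\frac{\nu\pi}2+\frac\pi4$. Let $\re(\kappa^2)=\kappa_n^2$, with $n$ large. Then either $|\im\kappa|\ge1$ or $|\re\kappa-\kappa_n|\le1/\kappa_n$. In both cases the cosine has modulus at least $ce^{L|\im\kappa|}$. Hence $|\kappa|\,m_\kappa(0)\,|\Delta(\kappa^2)|\ge ce^{L|\im\kappa|}$.

We apply \eqref{N} to $\varphi$ with $x'=0$ and to $\psi$ with $x'=1$, and insert the results in \eqref{green}. Since $|\kappa|m_\kappa^2\ge1$, we obtain
\begin{equation}\label{ker}
(|\mathcal G|+|a\,\partial_x\mathcal G|)(x,x';\kappa^2)\le C\frac{m_\kappa(x)}{m_\kappa(x')}e^{-|\im\kappa|\,|\ell(x)-\ell(x')|}\le C\frac{m(x)}{m(x')},\qquad m:=m_{\kappa_n}.
\end{equation}
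The last inequality is clear if $\kappa_n\le|\kappa|\le2\kappa_n$. If $|\kappa|>2\kappa_n$, it holds because $|\im\kappa|\ge|\kappa|/2$, while $m_\kappa(x)/m_\kappa(x')$ and $m(x')/m(x)$ are both at most $(1+|\kappa||\ell(x)-\ell(x')|)^\varsigma$. The constant in \eqref{ker} is independent of $n$ and $\kappa$.

\textbf{Step 3.} Fix $t^*\in(t_0,t_1)$. Take a smooth $\vartheta$ with values in $[0,1]$, zero near $t_0$ and equal to $1$ on $[t^*,t_1]$. Let $\Lambda=\kappa_n^2$, and extend $u=e^{\Lambda(t-t^*)}\vartheta z$ by zero to all $t\in\R$. Since $z(t_1)=0$, we have $u\in C_c(\R;X)$ and
\[
u_t+(B-\Lambda)u=g:=e^{\Lambda(t-t^*)}(\vartheta f+\vartheta'z).
\]
The quantity
\[
\Sigma=\sup_x\,m(x)^{-1}\big(\|u(\cdot,x)\|_{L^2(\R)}+\|au_x(\cdot,x)\|_{L^2(\R)}\big)
\]
is finite. Take the Fourier transform in $t$, and use \eqref{ker}, Minkowski's inequality and Plancherel's theorem. With \eqref{ineq}, this gives
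\[
\Sigma\le C\int_0^1m(x')^{-1}\|g(\cdot,x')\|_{L^2(\R)}\,dx'\le C\rho_1^\theta\,\Sigma+C(z,\vartheta).
\]
Here we used that $a^{-1-\theta}$ is integrable, that $1/m\le Ca^{-1/4}$, and that $\vartheta'=0$ for $t>t^*$.

Fix $\rho_1$ with $C\rho_1^\theta\le1/2$. Then $\Sigma$ is bounded independently of $n$, and so is $m$. Hence $\int_{t^*}^{t_1}e^{2\Lambda(t-t^*)}|z(t,x)|^2dt$ stays bounded as $n\to\infty$. So $z=0$ for $t>t^*$, and $t^*$ was arbitrary. \qed

\end{document}
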